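\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}

\title{Random multifunctions as zero sets of smooth integrands:\\
a short proof without selection theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garrido, P\'erez-Aros and Vilches showed that a convex-valued random
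multifunction with a weak upper semicontinuity property is the zero set of a
$C^\infty$ normal integrand that is convex in the last variable. We give a
short proof of their theorem. The integrand is defined by one explicit series,
and its measurability follows from the compactness of closed bounded subsets of
the real line. No selection or projection theorem is used. The argument works
on any measurable space and gives sharper bounds for the derivatives.
\end{abstract}

\section{Introduction}

A constraint is easier to handle when it is given by a smooth equation. The
sublevel sets of the function then approximate the constraint set, and the
function itself can serve as a penalty. It is therefore natural to ask which
sets and set-valued maps admit such a description, and whether convexity can be
retained in it. In nonseparable spaces the description may fail to exist even
for a point (see the discussion in \cite[Section~1]{GPV}). In a separable Banach
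space, on the other hand, Azagra and Ferrera \cite{AF} proved that each closed
convex set is the zero set of a nonnegative convex $C^\infty$ function. They
write the set as a countable intersection of half-spaces and add up smooth
convex functions, one for each half-space.

Garrido, P\'erez-Aros and Vilches \cite[Theorem~3.2]{GPV} extended this result
to multifunctions $M(\omega,x)$ that depend measurably on $\omega$ and upper
semicontinuously on a point $x$ of a Hilbert space. The difficulty is to choose
the half-spaces measurably. They cannot be fixed in advance, as a half-plane
with random direction shows. The proof in \cite{GPV}, which is the only one we
know of, collects all products of a ball and a half-space that miss the graph
into an auxiliary multifunction with values in a Suslin space of five
components. That multifunction is shown to be graph measurable by means of
dense selections of the graph of $M$. The Yankov--von Neumann--Aumann theorem
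then provides dense selections of it, and an approximation argument shows that
the selected products cover the complement of the graph. Finally, since the
selections are unbounded, each term of the series is rescaled by random factors.

Here we obtain the whole theorem from one formula (Theorem~\ref{thm:main}),
using two observations. First, the balls need not be random, because a fixed
countable base will do. Second, the normalized affine functions form a compact
metrizable set, so they can be indexed continuously by a compact subset of $\R$.
To choose a half-space we take the \emph{first admissible index after a given
rational number}. This choice is measurable by a finite covering argument, and
the chosen functions are bounded from the start. The auxiliary multifunction,
both uses of selection theorems and the random rescaling all disappear, and so
does the need for a complete measure.

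Several ingredients are borrowed. Summing smooth convex functions of affine
functions is the idea of \cite{AF}, and multiplying each term by a function
supported on a ball is the idea of \cite{GPV}. L\'epinette and Molchanov
\cite[Theorem~3.4]{LM} represent a random closed convex set by countably many
random half-spaces, using dense selections of its polar. Indexing a dual ball by
the Cantor set is the device behind the Banach--Mazur embedding theorem, and
taking the least point of a closed set of reals is a classical way of making a
measurable choice. Our contribution is the combination of these devices. No
result of \cite{AF,GPV,LM} is used in the proof.

Section~\ref{sec:prelim} fixes the notation and states the textbook facts on
which we rely. Section~\ref{sec:main} contains the theorem, its proof, and the
special cases of convex and of closed random sets. Section~\ref{sec:end} offers
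some final comments.

\section{Mathematical preliminaries}\label{sec:prelim}

We fix a measurable space $(\Omega,\A)$, a real separable Hilbert space $H$ and
a real separable Banach space $X$. The product $H\times X$ carries the norm
$\|x\|+\|y\|$. We write $\B_r(z)$ for the open ball with center $z$ and radius
$r$, and $\N=\{1,2,\dots\}$. Derivatives are taken in the sense of Fr\'echet.

Let $Z$ be a separable Banach space. A multifunction $F\colon\Omega\tto Z$,
possibly with empty values, is \emph{measurable} if
$\{\omega\colon F(\omega)\cap O\neq\emptyset\}\in\A$ for each open
$O\subset Z$. For $M\colon\Omega\times H\tto X$ and $U\subset H$ we put
\[
M_\omega(x):=M(\omega,x),\qquad
M_\omega(U):=\bigcup_{x\in U}M_\omega(x),\qquad
\gph M_\omega:=\{(x,y)\colon y\in M_\omega(x)\}.
\]
As in \cite{GPV}, $M$ is a \emph{random multifunction} if
$\omega\tto\gph M_\omega$ is measurable and closed-valued. A function
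$f\colon\Omega\times Z\to\R$ is a \emph{normal integrand} if
$\omega\tto\epi f_\omega$ is measurable and closed-valued, where
$f_\omega:=f(\omega,\cdot)$.

A function $f$ that is measurable in $\omega$ and continuous in $z$ is a normal
integrand. Indeed, its epigraphs are closed, and $\epi f_\omega$ meets an open
set $O\subset Z\times\R$ exactly when $f_\omega(z)<s$ for some $(z,s)$ in a
fixed countable dense subset of $O$.

Apart from elementary calculus, the strict separation of a point from a closed
convex set, and the boundedness of weakly convergent sequences, we need only the
following two facts (see \cite[Theorems~3.16 and~3.28]{Brezis} and
\cite[Theorem~4.18]{Kechris}).

\begin{proposition}\label{prop:classical}
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Banach--Alaoglu)} The closed unit ball of $X^*$ is compact and
metrizable in the weak$^*$ topology.
\item \textup{(Alexandroff--Hausdorff)} Every nonempty compact metrizable space
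is a continuous image of the Cantor set $\Delta\subset[0,1]$.
\end{enumerate}
\end{proposition}

Finally, we shall use the function
\[
\theta(s):=se^{-1/s}\quad(s>0),\qquad \theta(s):=0\quad(s\le0).
\]
For $k\ge1$ and $s>0$, the derivative $\theta^{(k)}(s)$ is a polynomial in $1/s$
times $e^{-1/s}$. In particular, $\theta''(s)=s^{-3}e^{-1/s}$. Hence $\theta$ is
convex and of class $C^\infty$, and
\begin{equation}\label{eq:theta}
\theta(s)>0\iff s>0,\qquad 0\le\theta(s)\le|s|,\qquad
R_k:=\sup_{s\in\R}|\theta^{(k)}(s)|<\infty\quad(k\ge1).
\end{equation}

\section{Random multifunctions as zero sets of smooth normal integrands}
\label{sec:main}

We first recall the continuity hypothesis of \cite[Definition~3.1]{GPV}.

\begin{definition}\label{def:usc}
A multifunction $F\colon H\tto X$ is \emph{pseudo-norm-weak upper
semicontinuous} if the following holds for all $x\in H$, $y^*\in X^*$,
$\alpha\in\R$ and $\eta>0$: whenever $\langle y^*,\cdot\rangle<\alpha$ on
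$F(x)$, there is $\varepsilon>0$ such that
$\langle y^*,\cdot\rangle<\alpha+\eta$ on $F(x')$ for every
$x'\in\B_\varepsilon(x)$.
\end{definition}

The next statement contains \cite[Theorem~3.2]{GPV}. The two are compared in
Remark~\ref{rem:compare}.

\begin{theorem}\label{thm:main}
Let $M\colon\Omega\times H\tto X$ be a random multifunction. Suppose that every
$M_\omega$ has convex values and is pseudo-norm-weak upper semicontinuous. Then
there is a normal integrand $\varphi\colon\Omega\times H\times X\to[0,+\infty)$
with the following properties for every $\omega\in\Omega$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\varphi_\omega(x,y)=0$ if and only if $(x,y)\in\gph M_\omega$.
\item $\varphi_\omega$ is of class $C^\infty$ on $H\times X$.
\item $\varphi_\omega(x,\cdot)$ is convex for each $x\in H$.
\item $\varphi_\omega(\cdot,y)+L(\|y\|+1)\|\cdot\|^2$ is convex for each
$y\in X$.
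\item For all $k\ge1$ and $(x,y)\in H\times X$,
\[
\|D^k\varphi_\omega(x,y)\|\le C_k(\|y\|+1),\qquad
\|D_y^k\varphi_\omega(x,y)\|\le R_k.
\]
\item $\varphi_\omega(x_j,y_j)\to\varphi_\omega(x,y)$ whenever $x_j\to x$ in
norm and $y_j\rightharpoonup y$ weakly.
\end{enumerate}
Here $L$ is an absolute constant, and the positive constants $C_k,R_k$ depend
only on $k$.
\end{theorem}

\begin{proof}
We define $\varphi$ and then check its properties in three claims.

By Proposition~\ref{prop:classical}, there is a continuous map
$t\mapsto(y^*(t),\alpha(t))$ from $\Delta$ onto the product of the closed unit
ball of $X^*$, with its weak$^*$ topology, and $[-1,1]$. Extend it to the
compact set $T:=\Delta\cup\{2\}$ by sending $2$ to $(0,0)$, and put
\[
a_t(y):=\langle y^*(t),y\rangle+\alpha(t)\qquad(t\in T,\ y\in X).
\]
Thus $a_t(y)$ is continuous in $t$ and $1$-Lipschitz in $y$, and every
continuous affine function on $X$ has a positive multiple among the $a_t$.

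Let $U_n=\B_{r_n}(c_n)$, $n\in\N$, be a base of the topology of $H$ consisting
of balls with $r_n\le1$. Let $(q_m)_{m\in\N}$ enumerate the rationals of
$[0,2]$. The set
\[
E_n(\omega):=\{t\in T\colon a_t\le0\text{ on }M_\omega(U_n)\}
\]
is closed and contains $2$. We may therefore define
\begin{gather}
\tau_{n,m}(\omega):=\min\{t\in E_n(\omega)\colon t\ge q_m\},\notag\\
\varphi_\omega(x,y):=\sum_{n,m\in\N}2^{-n-m}\,
\theta\bigl(r_n^2-\|x-c_n\|^2\bigr)\,
\theta\bigl(a_{\tau_{n,m}(\omega)}(y)\bigr).\label{eq:phi}
\end{gather}
By \eqref{eq:theta}, the first factor $\theta(\cdot)$ lies in $[0,1]$ and the
second in $[0,\|y\|+1]$. So the series converges, uniformly on bounded subsets
of $H\times X$.

\medskip
\noindent\textbf{Claim 1:} \emph{Each $\tau_{n,m}$ is measurable.}

\noindent\emph{Proof of Claim 1}: Fix $n$ and $m$. Let $V_i=\B_{\rho_i}(z_i)$,
$i\in\N$, enumerate the balls of $X$ with rational radius and with center in a
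countable dense set. Put
\[
\Omega_i:=\{\omega\colon\gph M_\omega\cap(U_n\times V_i)\neq\emptyset\}\in\A,
\qquad W_i:=\{t\in T\colon a_t(z_i)>\rho_i\}.
\]
Each $W_i$ is open in $T$, and
\begin{equation}\label{eq:cover}
T\setminus E_n(\omega)=\bigcup_{i\colon\omega\in\Omega_i}W_i.
\end{equation}
Indeed, if $t\in W_i$ and $\omega\in\Omega_i$, then $a_t>0$ on $V_i$, and $V_i$
meets $M_\omega(U_n)$. Conversely, if $a_t(z)>0$ for some $z\in M_\omega(U_n)$,
choose $V_i\ni z$ with $2\rho_i<a_t(z)$. Then $\omega\in\Omega_i$ and
$t\in W_i$.

For $r\in\R$, we have $\tau_{n,m}(\omega)>r$ exactly when the compact set
$S:=T\cap[q_m,r]$ misses $E_n(\omega)$. By \eqref{eq:cover}, this means that
finitely many sets $W_i$ with $\omega\in\Omega_i$ cover $S$. Hence
\[
\{\tau_{n,m}>r\}=\bigcup_I\,\bigcap_{i\in I}\Omega_i\in\A,
\]
where $I$ runs over the countably many finite subsets of $\N$ such that
$S\subset\bigcup_{i\in I}W_i$. (If $S$ is empty, then $I=\emptyset$ contributes
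$\Omega$.)

\medskip
\noindent\textbf{Claim 2:} \emph{Assertion \textup{(a)} holds.}

\noindent\emph{Proof of Claim 2}: The $(n,m)$ term of \eqref{eq:phi} is positive
exactly when $x\in U_n$ and $a_{\tau_{n,m}(\omega)}(y)>0$. If
$y\in M_\omega(x)$, this never happens, because $x\in U_n$ implies
$y\in M_\omega(U_n)$, while $\tau_{n,m}(\omega)\in E_n(\omega)$.

Now let $y\notin M_\omega(x)$. Since $M_\omega(x)$ is closed and convex, there
are $y^*\in X^*$, $\alpha\in\R$ and $\eta>0$ such that
\[
\langle y^*,\cdot\rangle<\alpha\ \text{ on }M_\omega(x),\qquad
\langle y^*,y\rangle>\alpha+\eta.
\]
(If $M_\omega(x)$ is empty, take $y^*=0$, $\alpha=-2$, $\eta=1$.) By
Definition~\ref{def:usc}, there is $U_n\ni x$ such that the affine function
$\langle y^*,\cdot\rangle-\alpha-\eta$ is negative on $M_\omega(U_n)$. Some
positive multiple of this function is an $a_t$, and then $t\in E_n(\omega)$ and
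$a_t(y)>0$. By continuity, we can choose $q_m\le t$ so close to $t$ that
$a_s(y)>0$ for all $s\in T\cap[q_m,t]$. Since
$q_m\le\tau_{n,m}(\omega)\le t$, the $(n,m)$ term is positive.

\medskip
\noindent\textbf{Claim 3:} \emph{Assertions \textup{(b)--(f)} hold, and
$\varphi$ is a normal integrand.}

\noindent\emph{Proof of Claim 3}: Write
$u_n(x):=\theta(r_n^2-\|x-c_n\|^2)$ and $v_t:=\theta\circ a_t$. Both functions
are $C^\infty$. The function $u_n$ vanishes outside $\cl U_n$. On $\cl U_n$, the
first two derivatives of $\|\cdot-c_n\|^2$ have norm at most $2$, and the higher
ones are zero. The chain rule and \eqref{eq:theta} thus give
$\|D^ku_n\|\le A_k$ on $H$, where $A_0=1$ and $A_k$ depends only on $k$. Since
$\|y^*(t)\|\le1$, we also have $\|D^kv_t\|\le R_k$ on $X$ for $k\ge1$. Recall
that $0\le v_t(y)\le\|y\|+1$, and set $R_0:=1$. By the Leibniz rule, the product
$g(x,y):=u_n(x)v_t(y)$ satisfies, for all $k\ge1$,
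\[
\|D^kg(x,y)\|\le C_k(\|y\|+1),\qquad\|D^k_yg(x,y)\|\le R_k,\qquad
\text{where }C_k:=\sum_{j=0}^k\binom kjA_jR_{k-j}.
\]
These bounds do not depend on $n$ or $t$, and the weights in \eqref{eq:phi} add
up to $1$. So each termwise derivative of the series converges uniformly on
bounded sets, which proves (b) and (e).

Assertion (c) holds because $u_n\ge0$ and $v_t$ is convex. By (e),
\[
D_x^2\varphi_\omega(x,y)(h,h)\ge-C_2(\|y\|+1)\|h\|^2\quad\text{for all }h\in H,
\]
which gives (d) with $L=C_2/2$. Each term of \eqref{eq:phi} has property (f),
since $a_t$ is weakly continuous. The sum inherits it, because weakly convergent
sequences are bounded and the series converges uniformly on bounded sets.

Finally, $v_t(y)$ is continuous in $t$, so Claim~1 shows that
$\varphi_\omega(x,y)$ is measurable in $\omega$. As it is also continuous in
$(x,y)$, it is a normal integrand.
\end{proof}

\begin{remark}\label{rem:compare}
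In \cite[Theorem~3.2]{GPV}, $\A$ is assumed to be complete for a
$\sigma$-finite measure. The two bounds in (e) appear there with the larger
right-hand sides $C_k(\|y\|+1)(\|x\|^k+1)$ and $R(\|x\|+1)$, where $R$ is chosen
after $k$. The other hypotheses and conclusions are the same as ours. The
dependence of $R$ on $k$ cannot be avoided. To see this, take $H=\{0\}$, $X=\R$
and $M\equiv(-\infty,0]$. A function whose derivatives of all positive orders
share one bound is real analytic, so its zero set cannot be a half-line.
\end{remark}

\begin{remark}
Definition~\ref{def:usc} was used only to find a ball $U_n\ni x$ such that $y$
is strictly separated from $M_\omega(U_n)$. The proof therefore applies to every
random multifunction for which
\[
M_\omega(x)=\bigcap_{\varepsilon>0}\cl\co M_\omega(\B_\varepsilon(x))
\quad\text{for all }(\omega,x)\in\Omega\times H.
\]
This is Cesari's property (Q). Its relation to other notions of upper
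semicontinuity is well studied (see, e.g., \cite{Hou,Loehne}).
\end{remark}

Taking one of the two spaces to be trivial, as in \cite{GPV}, we recover
\cite[Corollaries~3.4 and~3.5]{GPV} on an arbitrary measurable space. In the
second case the derivatives are now bounded on all of $H$.

\begin{corollary}
Let $F$ be a measurable multifunction on $\Omega$ with closed values.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the values are convex subsets of $X$, there is a normal integrand
$\psi\ge0$ on $\Omega\times X$ such that each $\psi_\omega$ is convex and
$C^\infty$, has zero set $F(\omega)$, and satisfies
$\|D^k\psi_\omega\|\le R_k$ on $X$ for all $k\ge1$.
\item If the values are subsets of $H$, there is a normal integrand $\psi\ge0$
on $\Omega\times H$ such that each $\psi_\omega$ is $C^\infty$, has zero set
$F(\omega)$, and satisfies $\|D^k\psi_\omega\|\le C_k$ on $H$ for all $k\ge1$.
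Moreover, $\psi_\omega+L\|\cdot\|^2$ is convex.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:main} with $H=\{0\}$ and
$M_\omega(0)=F(\omega)$. For (ii), apply it with $X=\{0\}$ and
$\gph M_\omega=F(\omega)\times\{0\}$. In both cases each $x$ has a neighborhood
$U$ with $M_\omega(U)\subset M_\omega(x)$; in (ii) this is because $F(\omega)$
is closed. So the condition of Definition~\ref{def:usc} is satisfied.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The function $\theta$, the balls $U_n$, the rationals $q_m$ and the family
$(a_t)$ in \eqref{eq:phi} are chosen once for the pair $(H,X)$. The
multifunction enters only through the real numbers $\tau_{n,m}(\omega)$, and by
\eqref{eq:cover} these are determined by which of the fixed open sets
$U_n\times V_i$ meet $\gph M_\omega$. This is why no measure on $\Omega$ is
needed. It also shows that $\varphi_\omega$ depends on the set $\gph M_\omega$
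alone, and that the same integrand is normal for every $\sigma$-algebra with
respect to which $M$ is a random multifunction.

\end{document}
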